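# Calibration Weighting with Fixed Benchmarks under Missing at Random: A Rationality Criterion and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized entropy calibration (GEC) achieves doubly robust inference by balancing derivatives of a fitted response propensity model. These constraints move with the fitted parameter, so they call for the covariates of nonrespondents. We ask whether a finite list of population benchmarks, fixed in advance, can replace them at a bounded cost in asymptotic variance. For any list, the worst-case variance inflation over covariate distributions is exactly a Kantorovich constant, determined by the weight functions with which the list contains the GEC constraints. We then consider analytic single-index response models with one unknown link parameter, a bounded index and $d\ge7$ covariates. A list with bounded inflation exists if and only if the ratio of the two partial derivatives of the link is a rational function of the index. The benchmarks need not be smooth, and the lower bound covers every regular estimator. Thus $d+1$ benchmarks serve the logistic model, but no finite number does once an unknown ceiling is added. The unfavorable distributions are ill conditioned. If the Fisher information of the ceiling model is at least a small $\epsilon$, and $D=\log(1/\epsilon)/\log\log(1/\epsilon)$, the required number is $d^{\Theta(D)}$ for $d\ge D^{10}$ and $D^{\Theta(1)}$ for fixed $d\ge7$.

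## 1 Introduction

Weighting is a standard remedy for nonresponse. Calibration weighting (Deville and Särndal, 1992) is especially convenient because it needs little information about the units that did not respond. The analyst matches weighted moments of the respondents to benchmarks, which a census may have published long before the survey.

Kwon, Kim and Qiu (2025) developed generalized entropy calibration (GEC) for data that are missing at random. Their method accepts any smooth parametric response propensity (RP) model. Besides balancing the basis of a linear outcome regression (OR) model, it imposes a debiasing constraint and a set of Neyman-orthogonal constraints. The resulting confidence interval is valid when either model is correct. The added constraints involve population totals of functions of the *fitted* propensity score, and such totals cannot be tabulated beforehand. Leedy and Kim (2026), for example, estimate the debiasing total from the unit records of a reference sample.

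A natural improvement would be a version of GEC that needs only a fixed list of benchmarks. Fitting an RP model to given benchmarks is well studied (Nevo, 2003; Chang and Kott, 2008). That theory requires at least as many benchmarks as parameters, together with a rank condition. Poorly chosen calibration variables can amplify the variance (Lesage et al., 2019), and particular finite sets of moments can fail to identify a conditional moment model (Domínguez and Lobato, 2004). These results leave open whether a longer or better chosen list would work. For a parametric RP model, we know of no earlier lower bound that exceeds the parameter count and applies to all lists.

In this paper, we show how far the improvement can go. We first prove a converse to the GEC construction. A list keeps the variance inflation bounded over all covariate distributions if and only if it already contains the orthogonal constraints, up to weight functions with uniformly bounded ratios. We give the worst-case inflation exactly.

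We next study analytic single-index models with a bounded index and one unknown link parameter. They include the weights generated by shifted entropies, which Kwon et al. (2025) suggest for future study. With at least seven covariates, an adequate finite list exists exactly when a certain ratio of derivatives of the link is rational. The logistic model with an unknown ceiling fails this criterion. GEC handles it with $d+3$ added constraints, whereas every fixed list has unbounded variance, even for binary outcomes. For that model we also bound the length of the list in terms of the conditioning of the Fisher information. The bounds match up to a constant in the exponent when $d\ge7$ is fixed and when $d$ is sufficiently large.

The closest work in spirit comes from learning theory. Daniely and Feldman (2019) bound the number of non-adaptive statistical queries by margin complexity, using a duality related to our first theorem. Their queries are answered with error, while our benchmarks are exact. Our proofs borrow the smoothing property of the Radon transform (Natterer, 1986), hidden directions (Diakonikolas et al., 2017), random coordinate patterns (Sherstov, 2011) and a normalization of Forster (2002). Polynomial summaries, which give our upper bounds, were used for generalized linear models by Huggins et al. (2017).

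Section 2 sets up the problem and derives the variance bound. Section 3 gives the converse and the rationality criterion, and Section 4 explains their geometry. Section 5 counts benchmarks when there are many covariates, and Section 6 concludes. The proofs are in the supplementary material (SM) at the end.

## 2 Calibration with fixed benchmarks

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^d$ and $\delta$ indicates response. The target is $\theta=\mathbb E(Y)$. Under the RP model,
$$\mathbb P(\delta=1\mid X,Y)=\pi(X;\phi)$$
for an unknown finite-dimensional $\phi$, and the law of $(X,Y)$ is unrestricted. Write $\omega=1/\pi$. An estimator that is regular in the union of the RP and OR models is regular in the RP model. Our lower bounds therefore apply to doubly robust estimators.

**Condition 1.** The pair $(X,Y)$ has bounded support. On the support of $X$, and near the true $\phi$, the function $\pi$ is twice continuously differentiable in $\phi$ with bounded derivatives, and $c_0\le\pi\le1-c_0$ for some $c_0>0$.

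A *list* of size $k$ is a $k$-dimensional linear space $\mathcal H$ of locally bounded Borel functions on $\mathbb R^d$ that contains the constants. The analyst observes $(\delta_i,\delta_ix_i,\delta_iy_i)$ for $i\le N$ and is told $\mathbb E\{h(X)\}$ exactly for every $h\in\mathcal H$.

At the true $\phi$, define
$$\langle A,B\rangle=\mathbb E\{(\omega-1)AB\},\qquad \mathcal T=\Big\{\frac{v^\top\partial_\phi\pi}{1-\pi}:v\in\mathbb R^{\dim\phi}\Big\},$$
and let $\|\cdot\|$ be the associated norm. Then $\|Y\|^2$ is the variance that nonresponse adds to inverse probability weighting with the true weights. The space $\mathcal T$ is spanned by the orthogonal constraints of GEC with the contrast entropy and unit weight function, whose debiasing covariate is $\log(1-\pi)$. Put
$$L(\mathcal H)=\min\big\{\|Y-h(X)\|^2:\ h\in\mathcal H,\ \langle Y-h,t\rangle=0\text{ for all }t\in\mathcal T\big\},\tag{2.1}$$
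with $\min\emptyset=\infty$. The *inflation factor* of the list is
$$R(\mathcal H)=\sup_Y L(\mathcal H)/\|Y\|^2 .$$
The supremum is over bounded outcomes, with $\phi$ and the law of $X$ held fixed.

**Lemma 1.** *Suppose Condition 1 holds.*

*(a) Every regular estimator of $\theta$ has asymptotic variance at least $L(\mathcal H)$. If $L(\mathcal H)=\infty$, no regular estimator exists.*

*(b) Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Then $R(\mathcal H)$ is the smallest $\Lambda\ge1$ such that $\|t\|^2\le\Lambda\|\Pi t\|^2$ for all $t\in\mathcal T$, and it is infinite if there is none.*

**Remark 1.** Standard estimating equation theory shows that $L(\mathcal H)$ is attainable up to a constant, locally in $\phi$. Suppose $R(\mathcal H)<\infty$ and the Fisher information for $\phi$ is nonsingular. The equations $\mathbb E(\delta\omega h)=\mathbb E(h)$ then have a Jacobian of full rank, so they yield a root-$N$ consistent $\hat\phi$ in a neighborhood of the truth. With $\hat h$ solving the inverse probability weighted version of (2.1), take
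$$\hat\theta=\mathbb E_X\{\hat h(X)\}+N^{-1}\sum_{i=1}^N\delta_i\,\omega(x_i;\hat\phi)\{y_i-\hat h(x_i)\}.$$
This is a weighting estimator calibrated on $\mathcal H$, so it is model-unbiased under any linear OR model contained in $\mathcal H$. The constraint in (2.1) removes the first-order effect of $\hat\phi$. Under the RP model, the asymptotic variance is $\mathrm{Var}\{\delta\omega(Y-h)\}\le L(\mathcal H)/c_0$.

**Remark 2.** The same quantity arises when the benchmarks are totals over the $N$ units. A regular influence function has the form $Y-\theta+(\delta\omega-1)(Y-h)$ with $Y-h\perp\mathcal T$ (Robins et al., 1994). If nonrespondents contribute to it only through the list, then $h\in\mathcal H$, and its variance is at least $\mathrm{Var}(Y)+L(\mathcal H)$. In comparison, Corollary 2 of Kwon et al. (2025) shows that GEC with the contrast entropy and unit weight function has variance at most $\mathrm{Var}(Y)+\|Y\|^2$. Its inflation is therefore at most one whenever their conditions hold, however ill conditioned the problem is.

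## 3 Statistical properties

With a weight function $q(x)>0$ on the entropy, the orthogonal constraints of GEC balance $t/q$ for $t\in\mathcal T$. A change of entropy only multiplies these functions by a positive factor. The first theorem shows that constraints of this form cannot be avoided.

Fix $\phi$ and a set $\mathcal X\subset\mathbb R^d$ on which every finitely supported covariate law satisfies Condition 1. Define
$$\kappa=\sup_{t\in\mathcal T}\ \inf\Big\{\frac{\sup_{\mathcal X}q}{\inf_{\mathcal X}q}:\ q>0\text{ and }t/q\text{ agrees on }\mathcal X\text{ with a member of }\mathcal H\Big\}.$$

**Theorem 1.** *Over the covariate laws on $\mathcal X$ that satisfy Condition 1,*
$$\sup R(\mathcal H)=\frac{(1+\kappa)^2}{4\kappa},$$
*where the right side is infinite if $\kappa=\infty$.*

The upper bound is the Kantorovich inequality, familiar from the efficiency of least squares (Watson, 1955). The equality says that a bounded weight function is necessary as well as sufficient.

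Suppose $\pi$ is a known smooth function, with nonzero derivative, of a bounded index $u=\beta_0+\beta^\top x$. Each $t\in\mathcal T$ is then an affine function of $x$ times one positive function of $u$, which can be absorbed in $q$. Hence the $d+1$ benchmarks $(1,x)$ have bounded inflation for all $(\beta_0,\beta)$ at once. We now add one parameter.

**Condition 2.** The RP model is $1/\pi(x;\phi)=W(\beta_0+\beta^\top x,\lambda)$, with $\phi=(\beta_0,\beta,\lambda)$ unknown and true link parameter $\lambda_0$. Near $[-1,1]\times\{\lambda_0\}$, the function $W$ is real analytic, $W>1$ and $\partial_uW\ne0$. The ratio
$$\psi(u)=\partial_\lambda W(u,\lambda_0)\big/\partial_uW(u,\lambda_0)$$
is not affine.

Let $z=(1,X^\top,\psi(u))^\top$. With unit records, the Fisher information for $\phi$ lies between constant multiples of $\mathbb E(zz^\top)$, so an affine $\psi$ would make it singular. A *design* consists of $(\beta_0,\beta)$ and a covariate law with bounded support, such that $|u|\le1$ on the support and $\mathbb E(zz^\top)$ is positive definite. Any other compact range for the index reduces to $[-1,1]$ by an affine map.

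**Theorem 2.** *Suppose Condition 2 holds.*

*(a) If $\psi$ is a rational function, then for every $d$ and $\Lambda>1$ some list of polynomials has $R(\mathcal H)\le\Lambda$ for all designs.*

*(b) If $\psi$ is not rational and $d\ge7$, then for every list and every $\Lambda<\infty$ there are a design and an outcome $Y\in\{-1,1\}$ with $L(\mathcal H)>\Lambda$. For lists of twice continuously differentiable functions, $d\ge2$ suffices.*

Let $G$ be an entropy and $g=G'$. Calibrating on $(1,x)$ with the shifted entropy $G(\omega-\lambda)$ produces the weights $W(u,\lambda)=\lambda+g^{-1}(u)$. Viewed as an RP model with unknown shift, this family has $\psi(u)=G''\{g^{-1}(u)\}$. Table 1 gives examples.

| Entropy | $G(\omega)$ | $\psi(u)$ | Benchmarks needed |
|---|---|---|---|
| Empirical likelihood | $-\log\omega$ | $u^2$ | order $d^2$ |
| Hellinger | $-4\sqrt\omega$ | $-u^3/8$ | order $d^3$ |
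| Inverse | $1/(2\omega)$ | $(-2u)^{3/2}$ | no finite number |
| Exponential tilting | $\omega\log\omega-\omega$ | $e^{-u}$ | no finite number |
| Contrast | $(\omega-1)\log(\omega-1)-\omega\log\omega$ | $2\cosh u-2$ | no finite number |

*Table 1: Size of a list that keeps the inflation below a sufficiently large constant over all designs, for an unknown shift and $d\ge7$. The index is shown before rescaling. The orders come from Theorem 3.*

The exponential case is of direct interest. After a change of sign of the index, it is
$$\pi=\frac1{\lambda+e^{-u}}=\lambda^{-1}\,\mathrm{expit}(u+\log\lambda),\qquad\lambda>1.\tag{3.1}$$
This is logistic response in a population where an unknown fraction $1-1/\lambda$ never responds. We call it the *ceiling model*. Here $\psi(u)=-e^u$.

## 4 Geometric interpretation

By Lemma 1(b), $R(\mathcal H)$ is the squared secant of the largest angle between a member of $\mathcal T$ and the space $\mathcal H$. Under Condition 2,
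$$\mathcal T=\big\{w(u)\{\ell(x)+c\,\psi(u)\}:\ \ell\text{ affine},\ c\in\mathbb R\big\},\qquad w=\frac{|\partial_uW|}{W(W-1)}.\tag{4.1}$$
The covariate law determines the inner product. When it concentrates near the surface $\ell(x)+c\psi(u)=0$, a useful benchmark must nearly vanish on that surface.

Take a covariate direction $s$ that does not enter the index, and consider the almost flat surface $s=\gamma\psi(u)$ for small $\gamma$. Near this surface a smooth benchmark looks like $h_0+sh_1$, which vanishes at $s=-h_0/h_1$. So $\psi(u)$ must be close to a quotient of two functions from a fixed finite-dimensional space, whatever the value of $\beta$. This is the source of the rationality criterion.

Two lemmas make this precise without assuming smoothness. Split $x=(\xi,\zeta)\in\mathbb R^{d-r}\times\mathbb R^r$ with $r\ge6$. Let $\nu=\nu_1\otimes\sigma$, where $\nu_1$ is a probability measure with bounded support and $\sigma$ is uniform on the sphere of radius $\sqrt r$. A norm with a measure as subscript is the $L_2$ norm for that measure, and $H^2$ denotes the Sobolev space on $(-1,1)$. Unless stated otherwise, constants depend only on $W$ and $\lambda_0$.

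**Lemma 2.** *For a list of size $k$ and an integer $m\ge1$, put*
$$S^2=(m+4)^4\Big\{1+k\Big/\binom{r+m-2}{m}\Big\}.$$
*There is a unit vector $a\in\mathbb R^r$ such that, with $s=a^\top\zeta$ and $\bar h(\xi,s)=\mathbb E_\nu(h\mid\xi,s)$,*
$$\int\|\bar h(\xi,\cdot)\|_{H^2}^2\,d\nu_1(\xi)\le CS^2\|h\|_\nu^2\qquad\text{for all }h\in\mathcal H.\tag{4.2}$$

Fix this $a$. Let $\mathcal G\subset L_2(\nu_1)$ be spanned by $\bar h(\cdot,0)$ and $\partial_s\bar h(\cdot,0)$ for $h\in\mathcal H$. This space contains the constants, has dimension at most $2k$, and does not depend on the index.

**Lemma 3.** *Suppose Condition 2 holds. Let the index $u$ depend only on $\xi$, with $|u|\le1$ on the support of $\nu_1$, and let $f$ be $\psi(u)$ or $\psi(u)+u$. Let $\Lambda\ge1$, $0<\eta<1$ and $\alpha=\nu_1(E)>0$ for a Borel set $E$. There are constants $c_1,C_1>0$ with the following property.*

*Assume $L(\mathcal H)\le\Lambda\|Y\|^2$ for every outcome $Y\in\{-1,1\}$ and every covariate law $P\ll\nu$ satisfying*
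$$dP/d\nu\ge c_1\alpha^2\eta^6/\Lambda.\tag{4.3}$$
*Then, with $K=C_1S\Lambda/\alpha^2$, there are $g_0,g_1\in\mathcal G$ such that*
$$\alpha^{-1}\int_Eg_1\,d\nu_1=1,\qquad\|g_1\|_{\nu_1}\le K,\qquad\|fg_1-g_0\|_{\nu_1}\le K\eta.\tag{4.4}$$

Theorem 2(b) and the lower bounds of the next section follow by choosing $\nu_1$ and $u$ so that (4.4) is impossible.

## 5 High-dimensional covariates

We now count benchmarks. Let $k^*(d,\epsilon,\Lambda)$ be the smallest size of a list with $R(\mathcal H)\le\Lambda$ for every design satisfying $\mathbb E(zz^\top)\succeq\epsilon I$. The value $\epsilon=0$ allows all designs. In the rational case, the degree of $\psi$ determines the growth in $d$.

**Theorem 3.** *Suppose Condition 2 holds and $\psi=A/B$ for coprime polynomials $A$ and $B$. Let $m=\max(\deg A,\,1+\deg B)$. There is a constant $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$ and every $d$,*
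$$c\,\Lambda^{-2}d^m\le k^*(d,0,\Lambda)\le\binom{d+m}{m}.$$

For the ceiling model, Theorem 2 gives $k^*(d,0,\Lambda)=\infty$ when $d\ge7$. The next result describes the divergence as $\epsilon\to0$.

**Theorem 4.** *Consider the ceiling model (3.1), fix $\Lambda>1$, and put $D=\log(1/\epsilon)/\log\log(1/\epsilon)$. There are $c,\epsilon_0>0$, depending only on $\lambda_0$ and $\Lambda$, such that for $0<\epsilon<\epsilon_0$:*

*(a) $k^*(d,\epsilon,\Lambda)\le\binom{d+\lfloor D\rfloor}{d}$ for every $d$, and polynomials attain this bound;*

*(b) $k^*(d,\epsilon,\Lambda)\ge d^{D/27}$ if $d\ge D^{10}$;*

*(c) $k^*(d,\epsilon,\Lambda)\ge cD^{1/3}$ if $d\ge7$.*

Parts (a) and (b) give $d^{D/27}\le k^*\le d^D$ for $d\ge D^{10}$. In that range, no choice of benchmark functions improves on ordinary moments by more than a constant in the exponent. For fixed $d\ge7$, parts (a) and (c) place $k^*$ between constant multiples of $D^{1/3}$ and $D^d$. GEC adds $d+3$ constraints for every $\epsilon$, so the saving comes from choosing the constraints after fitting the RP model.

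## 6 Conclusion

The dependence of the GEC constraints on the fitted propensity score cannot in general be removed. Any fixed list with bounded worst-case inflation must contain weighted versions of the orthogonal constraints at every parameter value. For the models in Condition 2 with $d\ge7$, a finite list can do this only when $\psi$ is rational.

Several questions remain. Theorem 2(b) does not cover nonsmooth lists when $2\le d\le6$. The constants in the exponents of Theorem 4 do not match, and we have not determined the order of $\log k^*$ when $d$ grows more slowly than $D^{10}$. Our positive results concern asymptotic variance near the true parameter, so an implementation also needs global identification or a consistent starting value. Links with several unknown parameters would be a natural next case.

## Supplementary material

### S.1 Proof of Lemma 1

(a) Suppose first that (2.1) is feasible, and let $e=Y-h$ be the optimal residual. Then $e\perp\mathcal T$, and the Lagrange condition gives some $t=v^\top\partial_\phi\pi/(1-\pi)$ with $e-t\perp\mathcal H$. Put $b=(\omega-1)(e-t)$. This function is bounded, and $\mathbb E(bh')=0$ for all $h'\in\mathcal H$.

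Consider the submodel that multiplies the law of $(X,Y)$ by $1+\tau b$ and replaces $\phi$ by $\phi+\tau v$. The benchmarks are constant along it, and
$$d\theta/d\tau=\langle e-t,Y\rangle=\langle e-t,e\rangle=L(\mathcal H).$$
A respondent has score $U=b+(\omega-1)t=(\omega-1)e$. A nonrespondent has score $-\mathbb E(\pi U)/\mathbb E(1-\pi)$. By the Cauchy–Schwarz inequality, the information is
$$\mathbb E(\pi U^2)+\frac{\{\mathbb E(\pi U)\}^2}{\mathbb E(1-\pi)}\le\mathbb E\Big\{\Big(\pi+\frac{\pi^2}{1-\pi}\Big)U^2\Big\}=\|e\|^2=L(\mathcal H).$$
The convolution theorem (van der Vaart, 1998, Chapter 8) bounds the asymptotic variance below by $(d\theta/d\tau)^2$ divided by the information. This proves the claim when $L(\mathcal H)>0$, and the case $L(\mathcal H)=0$ is trivial.

If (2.1) is infeasible, some $t\in\mathcal T$ has $t\perp\mathcal H$ and $\langle t,Y\rangle\ne0$. The same submodel with $e=0$ has zero information and $d\theta/d\tau\neq0$, which rules out regular estimation.

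(b) If $\Pi t=0$ for some $t\in\mathcal T$ with $\|t\|>0$, then $Y=t$ gives $L(\mathcal H)=\infty$. Otherwise let $Y^\perp=Y-\Pi Y$. Solving the linear constraints in (2.1) with minimal norm gives
$$L(\mathcal H)=\|Y^\perp\|^2+\sup_{t\in\mathcal T}\frac{\langle Y^\perp,t\rangle^2}{\|\Pi t\|^2},$$
with $0/0=0$. Now $\langle Y^\perp,t\rangle^2\le\|Y^\perp\|^2(\|t\|^2-\|\Pi t\|^2)$, with equality for $Y=t-\Pi t$. Together with $\|Y^\perp\|\le\|Y\|$, this proves the claim. When $\mathcal T\subset\mathcal H$ in $L_2$, the value one is attained by a random sign independent of $X$. ∎

### S.2 Proof of Theorem 1

Fix $t\in\mathcal T$. Suppose $h=t/q\in\mathcal H$, scaled so that $1\le1/q\le\kappa'$. Then $(h-t)(\kappa't-h)\ge0$ pointwise, so
$$(1+\kappa')\langle h,t\rangle\ge\|h\|^2+\kappa'\|t\|^2\ge2\sqrt{\kappa'}\,\|h\|\,\|t\|.$$
Lemma 1(b) gives the upper bound.

Conversely, suppose $R(\mathcal H)\le\Lambda<\infty$ for all laws. Put $\rho=(1-1/\Lambda)^{1/2}$ and
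$$F_x(h)=\{h(x)-t(x)\}^2-\rho^2t(x)^2 .$$
By Lemma 1(b), every finite convex combination of the $F_x$ has a nonpositive minimum over $\mathcal H$.

Take a finite set $\mathcal X_0\subset\mathcal X$. The function $\max_{x\in\mathcal X_0}F_x$ is coercive on the restrictions of $\mathcal H$ to $\mathcal X_0$, so it has a minimizer. There, a convex combination of the gradients of the active $F_x$ vanishes. The same point therefore minimizes that combination of the $F_x$, and so the minimum is nonpositive. Hence some $h\in\mathcal H$ satisfies $|h-t|\le\rho|t|$ on $\mathcal X_0$.

Once $\mathcal X_0$ is large enough to determine the members of $\mathcal H|_{\mathcal X}$, these solution sets are compact. The finite intersection property gives an $h$ with $|h-t|\le\rho|t|$ on all of $\mathcal X$. Take $q=t/h$, with $q=1$ where $t=0$. This shows $\kappa\le(1+\rho)/(1-\rho)$, which is equivalent to $(1+\kappa)^2/(4\kappa)\le\Lambda$. ∎

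### S.3 Proof of Lemma 2

We use standard facts about spherical harmonics (Dai and Xu, 2013, Chapter 1). Under $\sigma$, the variable $s$ has density proportional to $(1-s^2/r)^{(r-3)/2}$. On $[-1,1]$ this density is bounded below by an absolute constant. Its orthonormal polynomials $p_l$ are eigenfunctions of
$$\mathcal L=(1-s^2/r)\,\partial_s^2-(1-1/r)\,s\,\partial_s,$$
with eigenvalues $-l(l+r-2)/r$, of modulus at most $l^2$.

Expand $\bar h=\sum_lc_l(h;\xi)p_l(s)$. By the addition formula, $c_l(h;\xi)=N_l^{-1/2}h_l(\xi,\sqrt r\,a)$. Here $h_l$ is the harmonic component of degree $l$ in $\zeta$, and $N_l\ge\binom{r+l-2}{l}$ is the dimension of the corresponding space. For a uniformly random $a$, it follows that
$$\mathbb E_a\|c_l(h;\cdot)\|_{\nu_1}^2=\|h_l\|_\nu^2/N_l .$$

Since $\binom{r+l-2}{l}=\prod_{j=1}^{r-2}(l+j)/j$ and $r\ge6$, the ratio $(l+1)\cdots(l+4)/\binom{r+l-2}{l}$ does not increase with $l$. Thus $l^4/N_l\le(m+4)^4/\binom{r+m-2}{m}$ for $l\ge m$.

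Sum over an $L_2(\nu)$-orthonormal basis $\{h^{(j)}\}$ of $\mathcal H$. Some $a$ satisfies
$$\sum_j\sum_{l\ge m}l^4\|c_l(h^{(j)};\cdot)\|_{\nu_1}^2\le k(m+4)^4\Big/\binom{r+m-2}{m}.$$
For any $h\in\mathcal H$, apply the Cauchy–Schwarz inequality to the terms with $l\ge m$ and Bessel's inequality to the rest. This gives $\|\bar h\|_\nu^2+\|\mathcal L\bar h\|_\nu^2\le S^2\|h\|_\nu^2$.

For a polynomial $F(s)$, the identity $\mathbb E\{(1-s^2/r)F'^2\}=-\mathbb E(F\mathcal LF)$ controls $F'$ in $L_2(-1,1)$. The formula for $\mathcal L$ then controls $F''$. Hence $\|F\|_{H^2}^2\le C\,\mathbb E\{F^2+(\mathcal LF)^2\}$ with an absolute constant. Passing to the limit along partial sums proves (4.2). ∎

### S.4 Proof of Lemma 3

Multiplying $f$ by a fixed constant, we may assume $|f|\le1/2$. If $K\eta>1$, take $g_1=1$ and $g_0=0$. So assume $K\eta\le1$, which implies $\eta\le1/2$ when $C_1$ is large.

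*The design.* Put $\Delta=s-\eta^2f(\xi)$, so that $w\Delta\in\mathcal T$ by (4.1). Let $\tau=c_2\alpha/\sqrt\Lambda$ for a small constant $c_2$. Define a probability measure $\mu_1\ll\nu$ in three steps.

1. Draw $\xi$ from $\nu_1$.
2. Draw $\Delta$ uniformly from $[-\eta^3,\eta^3]$ if $\xi\in E$, and from $[-\tau\eta^3,\tau\eta^3]$ otherwise. This determines $s$, and $|s|\le\eta^2$.
3. Draw $\zeta$ from its conditional law under $\nu$ given $s$.

Let $\mu=\mu_1+\tau^2\eta^6\nu$, and let $P$ be the probability measure proportional to $\mu/\{(W-1)w\}$. Then (4.3) holds for a suitable $c_1$. The norms $\|\cdot\|$ and $\|\cdot\|_\mu$ are equivalent up to constants, and $\langle F,w\Delta\rangle$ is a fixed multiple of $\int F\Delta\,d\mu$.

*The benchmark.* Take $Y=\mathrm{sign}(\Delta)$. The hypothesis and (2.1) give $h_*\in\mathcal H$ with
$$\|h_*\|_\mu\le C\sqrt\Lambda,\qquad\int h_*\Delta\,d\mu=\int|\Delta|\,d\mu\ge\alpha\eta^3/2 .$$
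Consider the part of $\mu_1$ outside $E$ and the measure $\tau^2\eta^6\nu$. By the Cauchy–Schwarz inequality and $\|\Delta\|_\nu\le2$, they contribute at most $C\sqrt\Lambda\,\tau\eta^3$ to the first integral. This is at most $\alpha\eta^3/4$ when $c_2$ is small. Therefore $h=\eta^3h_*$ satisfies
$$\int_{\xi\in E}\bar h\,\Delta\,d\mu_1\ge\frac{\alpha\eta^6}4,\qquad\|\bar h\|_{\mu_1}\le C\sqrt\Lambda\,\eta^3,\qquad\|h\|_\nu\le\frac{C\sqrt\Lambda}{\tau}.\tag{S.1}$$
We have replaced $h$ by $\bar h$ in the first two bounds because $\bar h$ is also the conditional mean of $h$ under $\mu_1$.

*Expansion in $s$.* Write $M(\xi)=\|\bar h(\xi,\cdot)\|_{H^2}$, $h_0=\bar h(\cdot,0)$ and $h_1=\partial_s\bar h(\cdot,0)$. By (4.2) and (S.1), $\|M\|_{\nu_1}\le K_0:=CS\Lambda/\alpha$. The Sobolev embedding gives
$$|h_1|\le CM,\qquad|\partial_s\bar h(\xi,s)-h_1(\xi)|\le M(\xi)\,\eta\quad\text{for }|s|\le\eta^2.\tag{S.2}$$
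Given $\xi\in E$, the variable $\Delta$ has mean zero and variance $\eta^6/3$ under $\mu_1$. Subtract $\bar h(\xi,\eta^2f)$ from $\bar h$ in the first bound of (S.1) and use (S.2). This yields
$$\frac{\alpha\eta^6}4\le\frac{\eta^6}3\Big(\int_Eh_1\,d\nu_1+K_0\eta\Big).$$
For large $C_1$, the assumption $K\eta\le1$ implies $K_0\eta\le\alpha/4$. Hence $b:=\alpha^{-1}\int_Eh_1\,d\nu_1\ge1/2$.

By (S.2) again, $|\bar h-h_0-\eta^2fh_1|\le CM\eta^3$ almost surely under $\mu_1$. The second bound of (S.1) then gives $\|h_0+\eta^2fh_1\|_{\nu_1}\le CK_0\eta^3$. Now $g_1=h_1/b$ and $g_0=-h_0/(b\eta^2)$ satisfy (4.4). ∎

### S.5 Proof of Theorem 2

(a) Write $\psi=A/B$ in lowest terms, with $B>0$ on $[-1,1]$. Let $\tilde w$ be a polynomial that is positive on $[-1,1]$, and put $q=w/(B\tilde w)$. For $t=w(\ell+c\psi)$,
$$t/q=\tilde w(u)\{B(u)\ell(x)+cA(u)\}.\tag{S.3}$$
This is a polynomial in $x$ whose degree is bounded independently of $\ell$, $c$ and $(\beta_0,\beta)$. By the Weierstrass theorem, we can choose $\tilde w$ so that $\sup q/\inf q$ is arbitrarily close to one. Theorem 1 finishes the proof.

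(b) Suppose $L(\mathcal H)$ is bounded over designs and binary outcomes. We show that $\psi$ is rational.

Take $r=d-1$, $m=1$, $\nu_1$ uniform on $E=[-1,1]$, and $u=\beta\xi$ with $0<\beta\le1$. Since $\psi$ is analytic and not affine, every law in (4.3) gives a design. Also $\|Y\|^2=\mathbb E(\omega-1)$ is bounded below. So Lemma 3 applies with a single $\Lambda$ for all $\eta$ and $\beta$. Let $\eta\to0$ and use compactness in $\mathcal G$. For each $\beta\in(0,1]$, we obtain a nonzero $g\in\mathcal G$ with $\psi(\beta\xi)g(\xi)\in\mathcal G$.

Let $e_1,\dots,e_l$ be a basis of $\mathcal G$. The Gram matrix of the $2l$ functions $\psi(\beta\xi)e_j(\xi)$ and $e_j(\xi)$ is analytic in $\beta$ near zero, and its determinant vanishes identically. It therefore has a nonzero null vector over the field of meromorphic germs at zero. Clearing denominators gives analytic germs $a_j,b_j$ such that, for small real $\beta$,
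$$\psi(\beta\xi)\sum_ja_j(\beta)e_j(\xi)=\sum_jb_j(\beta)e_j(\xi)\qquad\text{for almost every }\xi.\tag{S.4}$$
The $a_j$ are not all zero, since the $e_j$ are independent. For almost every $\xi$, (S.4) holds at all small rational $\beta$, and hence as an identity of power series in $\beta$. The sum on its left side is a nonzero series for a set of $\xi$ of positive measure.

Choose a basis $F_1,\dots,F_n$ of the real span of all the $a_j$ and $b_j$, with $F_i(\beta)=\beta^{m_i}\{1+O(\beta)\}$ and distinct $m_i$. By (S.4), the $2n$ formal power series
$$\psi(\xi\beta)F_i(\beta),\qquad F_i(\beta),\qquad i=1,\dots,n,$$
are linearly dependent for infinitely many $\xi$. Their coefficients are polynomials in $\xi$. So every $2n\times2n$ minor of their coefficient array vanishes for all real $\xi$.

Substitute $\beta=u/\xi$, multiply the $i$th pair by $\xi^{m_i}$, and let $\xi\to\infty$. The series converge coefficientwise to $\psi(u)u^{m_i}$ and $u^{m_i}$, and the minors remain zero. Hence $B\psi=A$ near zero for polynomials $A$ and $B\neq0$. By analyticity, $\psi$ is rational.

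For a twice continuously differentiable list and $d\ge2$, take $\nu$ uniform on $[-1,1]^d$, $\xi=x_1$ and $s=x_2$. Then (4.2) holds with some finite $S\ge1$, because $\mathcal H$ has finite dimension. The proof of Lemma 3 uses only (4.2), the bound $\|s\|_\nu\le1$, and positivity of the density of $s$ on $(-1,1)$. The argument above therefore applies unchanged. ∎

### S.6 Proofs of Theorem 3 and Theorem 4(a), (b)

Let $m\ge2$, $n=2m-1$ and $d\ge6m$. Put $M=\lfloor d/(2n)\rfloor$ and $r=d-nM\ge d/2\ge6$, and let $\nu_1$ be uniform on $\{-1,1\}^{nM}$. Divide the coordinates of $\xi$ into $n$ blocks of size $M$. For a set $J$ with one coordinate from each block, take $u=n^{-1}\sum_{j\in J}\xi_j$. For $f$ as in Lemma 3, define
$$\rho_m=\min\|fA_1-A_0\|_{\nu_1}.$$
The minimum is over multilinear polynomials $A_0,A_1$ in $\xi_J$ of degree less than $m$, with $\int A_1\,d\nu_1=1$. It is attained and does not depend on $J$.

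**Lemma S1.** *There is a constant $C_2$ with the following property. Suppose $C_2m^2\Lambda\eta<\rho_m$ and the hypothesis of Lemma 3 holds with $\alpha=1$ for every $J$. Then $k>\eta^2M^m$.*

*Proof.* Suppose $k\le\eta^2M^m$. Since $\binom{r+m-2}{m}\ge(r/m)^m\ge M^m$, we have $S^2\le2(m+4)^4$ and $K\le Cm^2\Lambda$.

Choose $J$ uniformly at random. A monomial of degree at least $m$ is supported in $J$ with probability at most $M^{-m}$. Sum over an orthonormal basis of $\mathcal G$, as in Section S.3. We find a $J$ such that, for every $g\in\mathcal G$, the part of $\mathbb E(g\mid\xi_J)$ of degree at least $m$ has norm at most
$$(2kM^{-m})^{1/2}\|g\|_{\nu_1}\le\sqrt2\,\eta\|g\|_{\nu_1}.$$

Apply Lemma 3 with this $J$. Both $g_0$ and $g_1$ have norm at most $CK$. Since $f$ depends only on $\xi_J$, conditioning on $\xi_J$ preserves (4.4). Discarding the parts of degree at least $m$ gives $\rho_m\le CK\eta$. This is a contradiction when $C_2$ is large. ∎

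*Proof of Theorem 3.* The upper bound follows from (S.3) with $\tilde w=1$ and Theorem 1.

For the lower bound, note that $m\ge2$ because $\psi$ is not affine. Choose $f\in\{\psi,\psi+u\}$ so that $f=A^*/B$ with $\deg A^*=m$. The polynomials $A^*$ and $B$ are coprime.

We claim that $\rho_m>0$. Otherwise $fA_1=A_0$ on the cube. Averaging over permutations of $J$ turns a multilinear polynomial into a polynomial in $u$ of no larger degree. We obtain $\tilde A_0$ and $\tilde A_1\neq0$, of degree less than $m$, such that $A^*\tilde A_1-B\tilde A_0$ vanishes at the $2m$ values of $u$. Its degree is at most $2m-1$, so it is zero. Then $A^*$ divides $\tilde A_0$, which forces $\tilde A_0=\tilde A_1=0$. This proves the claim.

In particular, $f$ is not affine on the cube, so the laws in (4.3) give designs. Lemma S1 with $\eta=c/\Lambda$ yields $k^*\ge c'\Lambda^{-2}d^m$ for $d\ge6m$. Smaller $d$ is covered by $k^*\ge1$. ∎

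*Proof of Theorem 4(a).* Choose $\iota>0$ with $4\iota^2<1-1/\Lambda$, and a polynomial $\tilde w$ with $|\tilde w/w-1|\le\iota$ on $[-1,1]$. Let $T_j$ be the Taylor polynomial of $e^u$ of degree $j=\lfloor2D/3\rfloor$. For $t=w(\ell+be^u)$, put $h=\tilde w(\ell+bT_j)$. For small $\epsilon$, the degree of $h$ is at most $D$, and
$$|t-h|\le\iota|t|+C|b|/(j+1)!.$$
The information bound gives $\|t\|\ge c\sqrt\epsilon\,|b|$, while $(j+1)!=\epsilon^{-2/3+o(1)}$. Hence $\|t-h\|\le2\iota\|t\|$ for small $\epsilon$. Lemma 1(b) gives $R(\mathcal H)\le\Lambda$ for the list of polynomials of degree at most $D$. ∎

*Proof of Theorem 4(b).* We first show that
$$\rho_m\ge(8n)^{-n}.\tag{S.5}$$
Let $\tau=\tanh(1/n)\in[1/(2n),1/2]$. For $I\subset J$, put $f_I=\prod_{j\in I}(1+\tau\xi_j)$, and let $\chi=\prod_{j\in J}\xi_j$. Since $\psi(u)=-\cosh^n(1/n)f_J$, it suffices to prove (S.5) with $f_J$ in place of $f$.

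Multiplying the identities $\xi_j(1+\tau\xi_j)-\xi_j=\tau$ gives
$$\tau^n=\sum_{I\subset J}(-1)^{n-|I|}\chi f_I.\tag{S.6}$$
If $|I|<m$, then $|J\setminus I|\ge m$, so $\chi f_I$ is orthogonal to all polynomials of degree less than $m$. If $|I|\ge m$, the same is true of $\chi/f_{J\setminus I}$. Set
$$\Phi=\sum_{|I|\ge m}(-1)^{n-|I|}\chi/f_{J\setminus I},$$
so that $|\Phi|\le4^n$. Integrating (S.6) against $A_1$ gives
$$\tau^n=\int A_1f_J\Phi\,d\nu_1=\int(f_JA_1-A_0)\,\Phi\,d\nu_1,$$
which proves (S.5).

Now take $m=\lfloor D/13\rfloor$ and $\eta=(8n)^{-n}/(2C_2m^2\Lambda)$. As $\epsilon\to0$,
$$\eta=m^{-\{2+o(1)\}m},\qquad\eta^6=\epsilon^{12/13+o(1)}.$$
Under $\nu$, the functions $(1,\xi,\zeta)$ are orthonormal. The function $e^u$ is bounded, and its distance from their span is at least $\tau^2$, as a quadratic coefficient shows. Thus $\mathbb E_\nu(zz^\top)\succeq cn^{-4}I$. Every law in (4.3) therefore has $\mathbb E(zz^\top)\succeq\epsilon I$ when $\epsilon$ is small.

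We may now apply Lemma S1. Since $M\ge d/(8m)$ and $m\le d^{1/10}$,
$$k^*>\eta^2M^m\ge\big(d\,m^{-5-o(1)}\big)^m\ge d^{\{1/2-o(1)\}m}\ge d^{D/27}.\qquad∎$$

### S.7 Proof of Theorem 4(c)

We use the following theorem of Forster (2002). Let $n\ge l$, and suppose any $l$ of the vectors $v_1,\dots,v_n\in\mathbb R^l$ are linearly independent. Then some invertible matrix $A$ satisfies $\sum_j(Av_j)(Av_j)^\top/|Av_j|^2=(n/l)I$. Here $|\cdot|$ is the Euclidean norm.

**Lemma S2.** *Let $n=2l^2$, and let $\mathcal G\subset\mathbb R^n$ have dimension $l$. There are $\beta\in[1/2,1]$ and an index $j_*$ such that, with $Z=\mathrm{diag}(e^{\beta j/n})_{j\le n}$ and an absolute constant $C$,*
$$|Zg-g'|\ge(Cn)^{-2ln}\,|g_{j_*}|\qquad\text{for all }g,g'\in\mathcal G.$$

*Proof.* The conclusion is preserved under limits of $l$-dimensional subspaces. We may therefore assume that the rows of a basis matrix satisfy Forster's hypothesis. His theorem gives a positive diagonal matrix $\Omega$ and a matrix $Q$ whose columns are an orthonormal basis of $\Omega\mathcal G$. Every row $Q_j^\top$ of $Q$ has squared length $l/n$.

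For complex $\upsilon\ne0$, let $Z_\upsilon=\mathrm{diag}(\upsilon^j)$ and $B(\upsilon)=Q^\top Z_\upsilon Q=\sum_j\upsilon^jQ_jQ_j^\top$. Define
$$F(\upsilon)=\det\big\{[Q,\ Z_\upsilon^{-1}Q]^\top[Q,\ Z_\upsilon Q]\big\}=\det\{I-B(1/\upsilon)B(\upsilon)\}.$$
On the unit circle, $B(\upsilon)$ is a contraction with adjoint $B(1/\upsilon)$, so $F\ge1-\|B\|_{\rm F}^2$. The average of $\|B\|_{\rm F}^2$ over the circle is $\sum_j|Q_j|^4=l^2/n=1/2$. Hence $F\ge1/2$ at some point of the circle.

The function $\upsilon^{ln}F(\upsilon)$ is a polynomial of degree at most $2ln$. By Bernstein's lemma, a polynomial of degree $p$ bounded by one on $[-1,1]$ is bounded by $(2|\upsilon|+1)^p$ at each complex $\upsilon$. Rescale this to the interval $[e^{1/(2n)},e^{1/n}]$, whose length is at least $1/(2n)$. It follows that $|F(e^{\beta/n})|\ge(Cn)^{-2ln}$ for some $\beta\in[1/2,1]$.

At this point, both $n\times2l$ matrices in the definition of $F$ have operator norm at most 3. So the smallest singular value of $[Q,ZQ]$ is at least $3^{-4l}|F(e^{\beta/n})|$. After enlarging $C$, we obtain
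$$|\Omega(Zg-g')|\ge(Cn)^{-2ln}|\Omega g|\qquad\text{for all }g,g'\in\mathcal G.$$
Let $j_*$ index the largest diagonal entry of $\Omega$, and divide by that entry. ∎

Now suppose a list of size $k$ has $R(\mathcal H)\le\Lambda$ whenever $\mathbb E(zz^\top)\succeq\epsilon I$. Take $r=d-1$, $m=1$, $l=2k$ and $n=8k^2$, and let $\nu_1$ be uniform on $\{1/n,2/n,\dots,1\}$. Enlarge $\mathcal G$ to dimension $l$ if necessary, and take $\beta$ and $j_*$ from Lemma S2.

In Lemma 3, set $u=\beta\xi$, $f=\psi(u)$ and $E=\{j_*/n\}$. Then $\alpha=1/n$ and $K\le C\Lambda\sqrt k\,n^2$. Choose $\eta$ so that $\sqrt n\,K\eta$ is half of the constant $(Cn)^{-2ln}$ in Lemma S2. With this choice, (4.4) contradicts Lemma S2. Hence some law satisfying (4.3) has $R(\mathcal H)>\Lambda$.

The grid contains $1/2$, $3/4$ and $1$. By strict convexity, the matrix of values of $(1,\xi,e^{\beta\xi})$ at these points is invertible, uniformly in $\beta\in[1/2,1]$. Thus $\mathbb E_\nu(zz^\top)\succeq(c/n)I$. The law just found has $\mathbb E(zz^\top)\succeq cn^{-3}\eta^6\Lambda^{-1}I$, and it lies outside the class served by the list. Therefore
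$$\epsilon>cn^{-3}\eta^6/\Lambda\ge\exp\{-Ck^3\log(2k)\},$$
where $C$ now depends on $\Lambda$ as well. This gives $k\ge cD^{1/3}$. ∎
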